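# Achievable Fairness Without Regularity: Sharp Rates for the Gap to the Optimal Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

Lower confidence bounds on the optimal accuracy-fairness trade-off of a model class involve an unknown gap $\Delta$: the excess unfairness of a trained model over the fairest model that is at least as accurate. Taufiq, Ton and Liu proved that constrained empirical minimisation has $\Delta=\widetilde O(n^{-\gamma})$, with $\gamma\le 1/2$, when the trade-off curve is Lipschitz. They asked for bounds under weaker conditions. We remove the Lipschitz condition and improve the rate.

Fix any distribution and any VC class. For demographic parity or equalized opportunity, the same estimator has $\mathbb E\Delta=o(n^{-1/2})$ at almost every accuracy level where the curve is positive. Where the curve is zero, and for equalized odds, the same holds up to the estimation error of a single classifier. Neither "almost every" nor the rate can be improved. Smoothing the constraint extends the result to every level. It also gives a gap of order $\sqrt{d/n}\,(1/s+1/\sqrt p)$ uniformly over distributions, for VC dimension $d$, accuracy slack $s$ and smallest group probability $p$. We show that this order is minimax optimal.

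## 1 Introduction

An audit of a classifier should compare its unfairness with the least unfairness available at the same accuracy. This benchmark is the optimal trade-off curve $\tau$. Taufiq, Ton and Liu [1] build confidence intervals for $\tau$ from a trained model and a calibration set. Their lower endpoint contains the unknown gap $\Delta$ between the model and the curve. Their main theorem bounds this gap by $\widetilde O(n^{-\gamma})$ for $n$ training points, assuming that $\tau$ is Lipschitz and that the class has Rademacher complexity $O(n^{-\gamma})$.

A small example shows how easily the first assumption fails. Let $X$ be uniform on $[0,1]$, let $\mathbb P(Y=1\mid X)=X$, let the sensitive attribute be $A=\mathbb 1\{X>3/4\}$, and use the classifiers $\mathbb 1\{X>t\}$. For $t\le 3/4$, the accuracy is $3/4-(t-1/2)^2$ and the demographic parity violation is $4t/3$. Hence $\tau(3/4-x)=2/3-\frac43\sqrt x$ for small $x\ge 0$, which is not Lipschitz.

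The rate is a second obstacle. If the calibration set is a fixed fraction of the data, the intervals have width of order $n^{-1/2}$. A bound on $\Delta$ of that same order does not justify ignoring it. We therefore ask:

> *With no assumption on the trade-off curve, how small is $\Delta$, and is it negligible next to the sampling error?*

We answer in three parts.

- **A weaker hypothesis and a faster rate.** Theorem 1 recovers the bound of [1] at almost every accuracy level without any assumption on $\tau$. It then improves the bound to $o(n^{-1/2})$, apart from an explicit term that appears only when a group disparity is near zero.
- **A guarantee at every level.** Theorem 2 gives the same rate at every level for a smoothed constraint, together with a finite-sample bound free of unknown constants from $\tau$.
- **Matching lower bounds.** Theorem 3 shows that this finite-sample bound is optimal among all learners. Theorem 4 shows that no faster rate can replace $o(n^{-1/2})$, and that the exceptional levels in Theorem 1 can include any prescribed null subset of an interval.

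## 2 Preliminaries

**Notation.** An observation $Z=(X,A,Y)\sim P$ consists of features, a sensitive attribute and a binary label. The class $\mathcal H$ consists of classifiers $h:\mathcal X\to\{0,1\}$, and $\mathrm{Acc}(h)=\mathbb P(h(X)=Y)$. A fairness violation has the form
$$\Phi(h)=\sum_{j=1}^m|D_j(h)|.$$
Each signed disparity $D_j$ is a finite sum of conditional means $\mathbb E[g(Z,h(X))\mid\mathcal E]$, with $g$ bounded and $\mathcal E$ a fixed event of positive probability.

Hats denote empirical versions on $n$ i.i.d. training points, with empty averages set to zero. We assume $\Phi,\widehat\Phi\le1$. As is customary, suprema and selections are assumed measurable.

**Demographic Parity (DP).** Here $m=1$ and $D_1(h)=\mathbb E[h\mid A=1]-\mathbb E[h\mid A=0]$.

**Equalized Opportunity (EOP).** Here $m=1$, and both means are also conditioned on $Y=1$.

**Equalized Odds (EO).** Here $m=2$, with one such difference for each value of $Y$, each multiplied by $1/2$.

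### 2.1 Problem setup

For $\psi\in\mathbb R$, and with $\inf\emptyset=1$, define
$$\tau(\psi)=\inf\{\Phi(h):h\in\mathcal H,\ \mathrm{Acc}(h)\ge\psi\},\qquad \Delta(h)=\Phi(h)-\tau(\mathrm{Acc}(h)).$$
The curve $\tau$ is nondecreasing with values in $[0,1]$. Let $a^*=\sup_{\mathcal H}\mathrm{Acc}$. The estimator analysed in [1] is
$$h_\delta\in\arg\min_{h\in\mathcal H}\widehat\Phi(h)\quad\text{subject to}\quad\widehat{\mathrm{Acc}}(h)\ge\delta. \tag{1}$$
Ties are broken arbitrarily. If (1) is infeasible, $h_\delta$ is any member of $\mathcal H$.

Write $D_0=\mathrm{Acc}$ and $e_j=\widehat D_j-D_j$, and put
$$\varepsilon_a=\sup_{\mathcal H}|e_0|,\qquad \varepsilon_f=\sum_{j=1}^m\sup_{\mathcal H}|e_j|,\qquad \varepsilon=\varepsilon_a+\varepsilon_f .$$
The Rademacher assumption of [1] gives $\varepsilon=\widetilde O(n^{-\gamma})$ with high probability [2, Lemmas 4 and 6].

Suppose that $\mathcal H$ has VC dimension $d\ge1$, that $\Phi$ is DP, EOP or EO, and that all conditioning events have probability at least $p$. The VC inequality and a Chernoff bound on the group sizes then give, with probability at least $1-\eta$,
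$$\varepsilon_a\le C\sqrt{\frac{d+\log(1/\eta)}{n}},\qquad \varepsilon_f\le C\sqrt{\frac{d+\log(1/\eta)}{np}}, \tag{2}$$
where $C$ is an absolute constant.

Our asymptotic results require $\mathcal H$ to be $P$-Donsker, meaning that its empirical process converges to a tight Gaussian limit. A VC class is $P$-Donsker for every $P$ [3].

**Road map.** We first show that monotonicity of $\tau$ can replace the Lipschitz condition. We then smooth the constraint to remove the exceptional levels. Finally we prove that both results are sharp. All proofs are in Appendix A.

## 3 Methodology

### 3.1 Step 1: The constrained estimator without regularity

Two quantities enter the result. The first is the largest average slope of $\tau$ around $\delta$:
$$L(\delta)=\sup_{t>0}\frac{\tau(\delta+t)-\tau(\delta-t)}{2t}.$$
The second accounts for the kink of the absolute value at zero. For $\kappa>0$, let
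$$B_\kappa(h)=2\sum_{j=1}^m|e_j(h)|\;\mathbb 1\{|\widehat D_j(h)|\le\kappa\}.$$
This term concerns one classifier only, and it vanishes when all of that classifier's empirical disparities exceed $\kappa$ in size.

**Theorem 1.** *Let $P$ be any distribution.*

*(a) For any class $\mathcal H$, any sample and all $\delta$ for which (1) is feasible,*
$$\Delta(h_\delta)\le2\varepsilon_f+\tau(\delta+\varepsilon_a)-\tau(\delta-\varepsilon_a)\le 2\varepsilon_f+2L(\delta)\,\varepsilon_a .$$
*The set $\{\delta:L(\delta)>t\}$ has Lebesgue measure at most $3/t$. Moreover, $\int_0^{a^*}\Delta(h_\delta)\,d\delta\le2\varepsilon_f+3\varepsilon_a$.*

*(b) If $\mathcal H$ is $P$-Donsker, there is a Lebesgue null set $\mathcal N$ such that, for all $\delta\in(0,a^*)\setminus\mathcal N$ and all $\kappa>0$,*
$$\mathbb E\big(\Delta(h_\delta)-B_\kappa(h_\delta)\big)_+=o(n^{-1/2}).$$
*If also $m=1$ and $\tau(\delta)>0$, then*
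$$\mathbb E\,\Delta(h_\delta)=o(n^{-1/2}).$$

When $\tau$ is $L$-Lipschitz we have $L(\delta)\le L$, so part (a) contains the theorem of [1]. Without that assumption it gives the same rate at almost every level, and also on average over levels.

Part (b) needs no margin condition, convexity or uniqueness of the optimal classifier. If Rademacher complexity is taken in the worst case over samples, it also needs nothing beyond the complexity assumption of [1]. A class that shatters $n$ points has complexity at least $1/2$, so any polynomial decay forces finite VC dimension.

The idea behind (b) is to cut $\mathcal H$ into finitely many cells, within each of which the sampling error is nearly constant. Each cell has its own monotone trade-off curve. At almost every $\delta$, that curve either lies strictly above $\tau$ or is tangent to it. Cells of the first kind are eventually not selected. In cells of the second kind, an error of order $n^{-1/2}$ in the constraint moves the solution *along* the curve, which has no first-order effect on $\Delta$.

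This rate is fast enough to drop $\Delta$ from the intervals of [1].

**Corollary 1.** *In Theorem 1(b), let $m=1$ and $\tau(\delta)>0$. Let $U$ and $\ell$ be calibration bounds with $\mathbb P(\mathrm{Acc}(h_\delta)\le U)\ge1-\alpha/2$ and $\mathbb P(\Phi(h_\delta)\ge\ell)\ge1-\alpha/2$. Then for every $c>0$,*
$$\liminf_{n\to\infty}\ \mathbb P\big(\tau(U)\ge\ell-c/\sqrt n\big)\ge1-\alpha .$$
*One may take $c=0$ if $\ell$ has the Hoeffding form $\widetilde\Phi-q(\alpha)/\sqrt{N}$, valid for each $\alpha$, where $\widetilde\Phi$ is a calibration estimate, $q$ is strictly decreasing and $N=O(n)$.*

In the remaining cases the extra term is $B_\kappa(h_\delta)$. Its only unknowns are the $m$ numbers $D_j(h_\delta)$, which the calibration set can bracket without reference to the complexity of $\mathcal H$.

### 3.2 Step 2: A guarantee at every accuracy level

At an exceptional level, (1) can be inconsistent (Section 5). To repair this, fix a slack $s\in(0,1]$ and define the continuously differentiable penalty
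$$\rho(x)=\begin{cases}0,&x\le0,\\ (x/s)^2,&0\le x\le s,\\ 2x/s-1,&x\ge s.\end{cases}$$
Let $h_{\delta,s}$ minimise $\widehat\Phi(h)+\rho\big(\delta-\widehat{\mathrm{Acc}}(h)\big)$ over $\mathcal H$.

**Theorem 2.** *Let $P$ be any distribution.*

*(a) For any class $\mathcal H$, any sample and all $\delta\le a^*$,*
$$\mathrm{Acc}(h_{\delta,s})\ge\delta-s-2\varepsilon_a,\qquad \Phi(h_{\delta,s})\le\tau(\delta)+2\varepsilon_f+\frac{2\varepsilon_a}{s},\qquad \Delta(h_{\delta,s})\le2\varepsilon_f+\frac{4\varepsilon_a}{s}.$$

*(b) If $\mathcal H$ is $P$-Donsker, then for every $\delta\le a^*$ and every $\kappa>0$,*
$$\mathbb E\big(\Delta(h_{\delta,s})-B_\kappa(h_{\delta,s})\big)_+=o(n^{-1/2}).$$
*If also $m=1$ and $\tau(\delta-2s)>0$, then $\mathbb E\,\Delta(h_{\delta,s})=o(n^{-1/2})$.*

The unknown Lipschitz constant has been replaced by $1/s$, which the user chooses. Suppose $s\ge C'\sqrt{d/n}$ for a large absolute constant $C'$, and apply part (a) with slack $s/2$ together with (2). With probability at least $0.9$, simultaneously for all $\delta\le a^*$, the output satisfies
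$$\mathrm{Acc}\ge\delta-s\qquad\text{and}\qquad\Delta\le C'\min\Big\{1,\ \sqrt{\frac dn}\Big(\frac1s+\frac1{\sqrt p}\Big)\Big\}. \tag{3}$$

### 3.3 Step 3: Optimality

In this section $\Phi$ is the DP violation. A *learner* maps the sample and $\delta$ to a classifier $\hat h$. It may be randomised, and $\hat h$ need not belong to $\mathcal H$.

**Theorem 3.** *Let $0<s\le1/20$ and $0<p\le1/2$. Let $\mathcal H$ be either the halfspaces in $\mathbb R^{d-1}$ with $d\ge4$, or any class of VC dimension $d\ge8+\log_2n$. For every learner there are a distribution with $\min_a\mathbb P(A=a)\ge p$ and a level $\delta<a^*$ such that, with probability at least $1/7$,*
$$\mathrm{Acc}(\hat h)<\delta-s\qquad\text{or}\qquad\Delta(\hat h)\ge c\min\Big\{1,\ \sqrt{\frac dn}\Big(\frac1s+\frac1{\sqrt p}\Big)\Big\}.$$
*Here $c>0$ is an absolute constant.*

Thus (3) is sharp jointly in $n$, $d$, $s$ and $p$. For example, with balanced groups, the best uniform bound that holds for both the accuracy shortfall and the gap has order $(d/n)^{1/4}$.

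The hard distribution in Theorem 3 changes with $n$. The next result concerns a fixed distribution.

**Theorem 4.**

*(a) There is a class of VC dimension $2$ with the following property. For every $0<s\le1/20$, every positive sequence $r_n\to0$ and every learner, there are a distribution and a set of levels $\delta<a^*$ of positive measure, all with $\tau(\delta)>0$, at each of which*
$$\mathbb P\big(\mathrm{Acc}(\hat h)<\delta-s\ \text{ or }\ \Delta(\hat h)\ge r_n/\sqrt n\big)\ge1/10\quad\text{for infinitely many }n.$$

*(b) For every Lebesgue null set $E\subset(1/3,2/3)$ there are a distribution and a class of VC dimension at most $3$, with $a^*=2/3$ and $\tau\ge1/6$, such that*
$$\limsup_{n\to\infty}\sqrt n\;\mathbb E\,\Delta(h_\delta)=\infty\qquad\text{for all }\delta\in E .$$

Part (a) rules out any explicit rate faster than $n^{-1/2}$. Part (b) shows that no notion of smallness stronger than measure zero applies to the exceptional set in Theorem 1.

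## 4 Related works

The closest result is the theorem of [1]. Its proof builds on Agarwal et al. [2], who bound the error and the constraint violation separately. Such a guarantee places a classifier near the frontier in both coordinates, but does not bound the vertical distance $\Delta$ where the frontier is steep. Súkeník and Lampert [4] show that empirically Pareto-optimal models can be far from every Pareto-optimal one, and they exclude this under a geometric assumption called ray completeness. Minimax rates relative to Bayes-optimal fair classifiers are known under smoothness and margin conditions [5, 6]. Shi, Wang and Ma [7] give finite-sample bands for hypothesis-testing trade-off functions under a VC attainability condition.

For *unconstrained* empirical risk minimisation, a margin-free $o_P(n^{-1/2})$ rate over Donsker classes is due to Luedtke and Chambaz [8], following Koltchinskii [9]. Hanneke and Xu [10] and Hanneke and Moran [11] characterise such rates in agnostic classification. Our use of asymptotic equicontinuity comes from this line of work, and Theorem 2(b) adapts it to a composite objective. Those results do not cover an estimated constraint, which perturbs the feasible set at order $n^{-1/2}$. The tangency argument in Theorem 1 handles that perturbation.

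Penalising an estimated constraint is a familiar device. It appears in the bounded multipliers of [2] and in Sun's trade-off rule [12], and Theorem 2(a) follows the usual argument for scalarised objectives [4]. Sun also proves that uniform feasibility and uniform efficiency are incompatible. Our addition is the exact order of the trade-off between slack and gap.

The lower bounds use Assouad's method [13], the random-branch technique of Bousquet et al. [14] (see also [11]), and the classical construction of a monotone function with infinite derivative on a given null set.

## 5 Examples

We report no experiments. Two DP examples explain the qualifications in Theorem 1.

**Takeaway 1: The hard constraint can be inconsistent.** Let $X=(A,U)$ be two independent fair bits. Let $Y=1$ on $\{A=1,U=0\}$, and let $Y$ be a fair coin elsewhere. The three classifiers $0$, $AU$ and $A$ have accuracies $3/8,3/8,5/8$ and violations $0,1/2,1$.

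Take $\delta=3/8$. By the bivariate central limit theorem, the event that $AU$ is feasible and $0$ is not has positive limiting probability. So $\Delta(h_\delta)=1/2$ with probability bounded away from zero, whereas Theorem 2 still applies.

**Takeaway 2: The term $B_\kappa$ is needed.** Let $X=(A,U)$, where $A$ and $Y$ are fair bits, $U$ is uniform on $[0,1]$, and all three are independent. For $t\in[0,1]$, consider the classifier equal to $\mathbb 1\{U\le t\}$ when $A=1$ and to $\mathbb 1\{U\le1/2\}$ when $A=0$.

For any $\delta<1/2$, all these classifiers are feasible with probability tending to one, so $\widehat D_1(h_\delta)=O_P(1/n)$. Hence $\Delta(h_\delta)=|e_1(h_\delta)|+O_P(1/n)$, and $\sqrt n\,\Delta(h_\delta)$ converges in law to $|N(0,1)|$. Here $B_\kappa$ is asymptotically tight up to a factor of two.

## 6 Discussion and Limitations

The gap $\Delta$ can be controlled with no regularity of the trade-off curve. For a fixed distribution it is of smaller order than the sampling error, apart from the kink term. In the worst case over distributions, it is inversely proportional to the accuracy slack one accepts.

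**Limitations.** Like the theorem of [1], our results concern exact empirical minimisers. They do not bound the surrogate or optimisation error of a network trained by gradient descent. Corollary 1 is asymptotic and is not uniform in $P$. The lower bounds are proved for DP, and the necessity of $B_\kappa$ is shown only for the estimator (1).

## Appendix A: Proofs

### A.1 Cells with nearly constant sampling error

For a finite partition of $\mathcal H$, define
$$\omega=\sum_{j=0}^m\sup\{|e_j(h)-e_j(h')|:h,h'\text{ in the same cell}\}.$$
Note that $\omega\le2\varepsilon$.

**Lemma 1.** *If $\mathcal H$ is $P$-Donsker, then $C_0^2:=\sup_n n\,\mathbb E\varepsilon^2<\infty$. For every $r>0$ there is a finite partition, independent of $n$, such that each $D_j$, $0\le j\le m$, varies by at most $r$ within each cell and $\limsup_n\sqrt n\,\mathbb E\omega\le r$.*

*Proof.* By summing and taking common refinements, it suffices to treat one conditional mean $\mu(h)=\mathbb E[g(Z,h(X))\mid\mathcal E]$. Let $P_n$ be the empirical measure, $\pi=P(\mathcal E)$, $\hat\pi=P_n(\mathcal E)$ and $f_h=g(Z,h(X))\mathbb 1_{\mathcal E}$. Since $P_nf_h=\hat\pi\hat\mu(h)$, including when $\hat\pi=0$,
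$$\hat\mu(h)-\mu(h)=\frac{(P_n-P)f_h-\hat\mu(h)(\hat\pi-\pi)}{\pi}. \tag{4}$$

As $h$ is binary, $f_h=\phi_0+\phi_1h$ for fixed bounded functions $\phi_0,\phi_1$. So $\{f_h\}$ is Donsker [3, Example 2.10.10]. The sequence $\sqrt n\sup_h|(P_n-P)f_h|$ is therefore tight. Its variance is bounded by the Efron–Stein inequality, so it is bounded in $L^2$. Since $\hat\mu$ is bounded, (4) gives the first claim.

Fix $t>0$. By [3, Theorem 1.5.6] there is a finite partition for which the largest within-cell oscillation of $\sqrt n(P_n-P)f_h$ exceeds $t$ with limiting probability at most $t$. By Cauchy–Schwarz, the mean of this oscillation has limit superior at most $t+C\sqrt t$, with $C$ independent of $t$.

Refine the partition so that $\mu$ varies by at most $t$ in each cell. Then $\hat\mu$ varies by at most $t+2\sup|\hat\mu-\mu|$. By (4), the mean within-cell oscillation of $\sqrt n(\hat\mu-\mu)$ has limit superior at most $(2t+C\sqrt t)/\pi$. Take $t$ small. ∎

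By Markov's inequality, for each fixed $\varepsilon_0>0$,
$$\sqrt n\,\mathbb P(\varepsilon>\varepsilon_0)\le \frac{C_0^2}{\varepsilon_0^2\sqrt n}\to0. \tag{5}$$

**Lemma 2.** *If $h,h'$ lie in one cell of that partition and $r+2\varepsilon\le\kappa$, then*
$$(\Phi-\widehat\Phi)(h)-(\Phi-\widehat\Phi)(h')\le B_\kappa(h)+\omega .$$

*Proof.* Consider the contribution of coordinate $j\ge1$ to the left side. The numbers $D_j(h)$, $D_j(h')$ and $\widehat D_j(h')$ are all within $r+2\varepsilon$ of $\widehat D_j(h)$.

If $|\widehat D_j(h)|>\kappa$, all four have the same sign, so the contribution is $\pm(e_j(h)-e_j(h'))$. Otherwise it is at most
$$|e_j(h)|+|e_j(h')|\le2|e_j(h)|+|e_j(h)-e_j(h')|.$$
Sum over $j$. ∎

### A.2 Proofs of Theorem 1 and Corollary 1

**Part (a).** Every $h$ with $\mathrm{Acc}(h)\ge\delta+\varepsilon_a$ is feasible in (1), and $|\widehat\Phi-\Phi|\le\varepsilon_f$. Hence
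$$\mathrm{Acc}(h_\delta)\ge\delta-\varepsilon_a,\qquad \Phi(h_\delta)\le\tau(\delta+\varepsilon_a)+2\varepsilon_f. \tag{6}$$
If there is no such $h$, the second inequality holds because $\tau(\delta+\varepsilon_a)=1$. Monotonicity of $\tau$ now gives the bound on $\Delta$.

The Stieltjes measure of $\tau$ has mass at most one, and $L$ is at most its centred maximal function. The Hardy–Littlewood inequality [15, Theorem 7.4] bounds the measure of $\{L>t\}$ by $3/t$.

Finally, $\int_{\mathbb R}[\tau(\delta+\varepsilon_a)-\tau(\delta-\varepsilon_a)]\,d\delta\le2\varepsilon_a$. Problem (1) is feasible for $\delta<a^*-\varepsilon_a$, and the remaining levels contribute at most $\varepsilon_a$ to the integral.

**Part (b).** *The null set.* For each $r\in\{1,\frac12,\frac13,\dots\}$ fix a partition from Lemma 1. For each cell $\mathcal H_i$, let $\tau_i$ be its trade-off curve, again with $\inf\emptyset=1$. These curves and $\tau$ form a countable family of monotone functions. By Lebesgue's theorem, all of them are differentiable outside one null set $\mathcal N$.

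Fix $\delta\in(0,a^*)\setminus\mathcal N$ and $r\le\kappa/2$. Let $\lambda=\tau'(\delta)$, which does not depend on $r$.

*Tangency.* Call a cell *active* if $\tau_i(\delta)=\tau(\delta)$. For an active cell, the nonnegative function $\tau_i-\tau$ has a minimum at $\delta$, so $\tau_i'(\delta)=\lambda$. There are finitely many cells, so we can choose $0<\varepsilon_0<\min\{\kappa/4,\,a^*-\delta\}$ with two properties. First, for active cells and $|t|\le3\varepsilon_0$,
$$\tau_i(\delta+t)\le\tau(\delta)+\lambda t+r|t|,\qquad \tau(\delta+t)\ge\tau(\delta)+\lambda t-r|t|. \tag{7}$$
Second, by continuity at $\delta$, inactive cells satisfy
$$\tau_i(\delta-\varepsilon_0)>\tau(\delta+\varepsilon_0)+2\varepsilon_0. \tag{8}$$

*Comparison within a cell.* Suppose $\varepsilon\le\varepsilon_0$, so that (1) is feasible. Let $\mathcal H_i$ be the cell of $h_\delta$. By (6),
$$\tau_i(\delta-\varepsilon_0)\le\Phi(h_\delta)\le\tau(\delta+\varepsilon_0)+2\varepsilon_0.$$
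So this cell is active, by (8).

Put $b=\min\{\mathrm{Acc}(h_\delta),\delta+\varepsilon\}$, which satisfies $|b-\delta|\le\varepsilon$. We claim that every $h\in\mathcal H_i$ with $\mathrm{Acc}(h)\ge b+\omega$ is feasible. This is immediate if $b=\delta+\varepsilon$. Otherwise,
$$\widehat{\mathrm{Acc}}(h)\ge\mathrm{Acc}(h_\delta)+\omega+e_0(h)\ge\mathrm{Acc}(h_\delta)+e_0(h_\delta)\ge\delta .$$

For each such $h$ we have $\widehat\Phi(h_\delta)\le\widehat\Phi(h)$, so Lemma 2 gives $\Phi(h_\delta)\le\Phi(h)+B_\kappa(h_\delta)+\omega$. Taking the infimum,
$$\Phi(h_\delta)\le\tau_i(b+\omega)+B_\kappa(h_\delta)+\omega .$$
This also holds if no such $h$ exists, since then $\tau_i(b+\omega)=1$. Now $\tau(\mathrm{Acc}(h_\delta))\ge\tau(b)$ and $|b+\omega-\delta|\le3\varepsilon$. So (7) yields
$$\Delta(h_\delta)-B_\kappa(h_\delta)\le\tau_i(b+\omega)-\tau(b)+\omega\le(1+\lambda)\,\omega+4r\varepsilon .$$

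*Conclusion.* On $\{\varepsilon>\varepsilon_0\}$ use $\Delta\le1$ and (5). Lemma 1 then gives
$$\limsup_n\sqrt n\;\mathbb E\big(\Delta(h_\delta)-B_\kappa(h_\delta)\big)_+\le(1+\lambda+4C_0)\,r .$$
Let $r\to0$.

If $m=1$ and $\tau(\delta)>0$, take $\kappa=\tau(\delta)/2$. Whenever $\varepsilon$ is below a small constant, $|\widehat D_1(h_\delta)|\ge\tau(\delta-\varepsilon)-\varepsilon>\kappa$, and so $B_\kappa(h_\delta)=0$. The complementary event is handled by (5). ∎

**Proof of Corollary 1.** With probability at least $1-\alpha$ both calibration bounds hold. On that event,
$$\tau(U)\ge\tau(\mathrm{Acc}(h_\delta))\ge\ell-\Delta(h_\delta),$$
as in [1]. Theorem 1(b) gives $\mathbb P(\Delta(h_\delta)>c/\sqrt n)\to0$, which proves the first claim.

In the Hoeffding case, for each $\alpha'>\alpha$ there is $c>0$ with $\ell(\alpha)\le\ell(\alpha')-c/\sqrt n$. Apply the first claim at level $\alpha'$ and let $\alpha'\downarrow\alpha$. ∎

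### A.3 Proof of Theorem 2

Write $\hat h=h_{\delta,s}$. The penalty $\rho$ is convex, nondecreasing and $(2/s)$-Lipschitz. Its derivative is $(2/s^2)$-Lipschitz.

**Part (a).** Some classifier has empirical accuracy at least $\delta-\varepsilon_a$. Comparing with it gives
$$\rho\big(\delta-\widehat{\mathrm{Acc}}(\hat h)\big)\le1+\rho(\varepsilon_a)=\rho(s)+\rho(\varepsilon_a)\le\rho(s+\varepsilon_a).$$
The last step uses convexity and $\rho(0)=0$. Since $\rho$ is strictly increasing on $[0,\infty)$, the accuracy bound follows.

If $\mathrm{Acc}(h)\ge\delta$, then $\widehat\Phi(\hat h)\le\widehat\Phi(h)+\rho(\varepsilon_a)$. This gives the second bound.

If $\mathrm{Acc}(h)\ge\mathrm{Acc}(\hat h)$, then $\widehat{\mathrm{Acc}}(h)\ge\widehat{\mathrm{Acc}}(\hat h)-2\varepsilon_a$, so $\widehat\Phi(\hat h)\le\widehat\Phi(h)+4\varepsilon_a/s$. This gives the third.

**Part (b).** Let $J=\Phi+\rho(\delta-\mathrm{Acc})$, let $\widehat J$ be its empirical version, and let $J_*=\inf_{\mathcal H}J$. If $\mathrm{Acc}(h)\ge\mathrm{Acc}(\hat h)$, then $\Phi(\hat h)-\Phi(h)\le J(\hat h)-J(h)$. Hence $\Delta(\hat h)\le J(\hat h)-J_*$.

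Take a partition from Lemma 1 with $r\le\kappa/2$. Since $|\widehat J-J|\le2\varepsilon/s$, we have $J(\hat h)\le J_*+4\varepsilon/s$. So there is $0<\varepsilon_0\le\kappa/4$ such that, when $\varepsilon\le\varepsilon_0$, the infimum of $J$ over the cell of $\hat h$ equals $J_*$.

The penalty part of $(J-\widehat J)(h)$ is $R(\mathrm{Acc}(h),e_0(h))$, where $R(a,e)=\rho(\delta-a)-\rho(\delta-a-e)$. We have $|\partial_eR|\le2/s$ and $|\partial_aR|\le2|e|/s^2$. For $h$ in the cell of $\hat h$, Lemma 2 therefore gives
$$J(\hat h)-J(h)\le(J-\widehat J)(\hat h)-(J-\widehat J)(h)\le B_\kappa(\hat h)+\Big(1+\frac2s\Big)\omega+\frac{2r\varepsilon}{s^2}.$$
Take the supremum over $h$ in the cell, apply Lemma 1 and (5), and let $r\to0$.

For the last claim, take $\kappa=\tau(\delta-2s)/2$. By part (a), $|\widehat D_1(\hat h)|\ge\tau(\delta-2s)-\varepsilon>\kappa$ for small $\varepsilon$, and then $B_\kappa(\hat h)=0$. ∎

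### A.4 Converting excess risk into a fairness gap

Fix $s\le1/20$, a distribution $\nu$ on $\mathcal X$, a point $x_0$, and a distribution $Q$ of $(X,Y)$. Define $P$ as follows. Draw $A$ as a fair bit, and independently choose one of two blocks with equal probability.

- In the first block, $X\sim\nu$ if $A=1$, and $X=x_0$ if $A=0$. Independently, $Y=A$ with probability $1/2+4s$.
- In the second block, $(X,Y)\sim Q$ independently of $A$.

Let $q^*$ be the Bayes accuracy under $Q$. Put $\mathrm{exc}(h)=q^*-Q(h(X)=Y)$ and $a_0=1/4+q^*/2$. Direct computation gives, for every classifier $h$,
$$D_1(h)=\tfrac12\big(\nu(h=1)-h(x_0)\big),\qquad \mathrm{Acc}(h)=a_0+4sD_1(h)-\tfrac12\mathrm{exc}(h). \tag{9}$$

**Lemma 3.** *Suppose that for each $i\in\{0,\dots,K\}$ some member of $\mathcal H$ has $\mathrm{exc}=0$ and $D_1=i/(2K)$. Then $a^*=a_0+2s$, and every classifier $h$ with $\mathrm{Acc}(h)\ge a_0$ satisfies*
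$$\Delta(h)\ge\frac{\mathrm{exc}(h)}{8s}-\frac1{2K}.$$
*If every value $D_1\in[0,1/2]$ is available with $\mathrm{exc}=0$, the last term can be omitted, and $\tau(\psi)=(\psi-a_0)/(4s)$ on $[a_0,a^*]$.*

*Proof.* The value of $a^*$ follows from (9). Put
$$y=\frac{\mathrm{Acc}(h)-a_0}{4s}=D_1(h)-\frac{\mathrm{exc}(h)}{8s}\in[0,1/2].$$
Rounding $y$ up to the grid gives a member of $\mathcal H$ that is at least as accurate as $h$ and has violation at most $y+1/(2K)$. Since $\Phi(h)\ge D_1(h)$, the bound follows. In the last case no rounding is needed, and (9) gives the matching lower bound on $\tau$. ∎

We also use two standard facts [13].

**(F1)** Suppose two laws differ only in a coin that is observed with probability $w$ and has success probability $(1\pm\beta)/2$, where $\beta\le1/2$. Their Kullback–Leibler divergence is $w\beta\log\frac{1+\beta}{1-\beta}\le4w\beta^2$. By Pinsker's inequality, their $n$-fold products are within $\beta\sqrt{2nw}$ in total variation.

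**(F2)** Suppose sample laws indexed by $\xi\in\{\pm1\}^k$ are within $1/2$ in total variation whenever the indices differ in one coordinate. Assouad's lemma says that, for any estimator of $\xi$, the fraction $F$ of wrong signs has mean at least $1/4$ under some $\xi$. Since $F\le1$, this gives $\mathbb P(F\ge1/8)\ge1/7$.

### A.5 Proof of Theorem 3

**The term $1/s$.** Let $k=\lfloor d/2\rfloor$. We need $\nu$, points $x_0,z_1,\dots,z_k$ and an integer $K\ge7\sqrt n$ with the following property: $\mathcal H$ realises every labelling of the $z_j$ jointly with $h(x_0)=0$ and any value $\nu(h=1)\in\{0,1/K,\dots,1\}$.

For halfspaces, take a basis $v_0,\dots,v_{d-2}$ and any such $K$. Let $\nu$ be uniform on $\{v_0,2v_0,\dots,Kv_0\}$, let $x_0=(K+1)v_0$, and let $z_j=v_j$. In these coordinates, the halfspaces $\{x^{(0)}\le i+\frac12+\sum_{j\ge1}c_jx^{(j)}\}$ have the property.

For a general class, split a shattered set into $x_0$, the $z_j$, and $l=\lceil d/2\rceil-1$ further points. Give the latter $\nu$-masses $2^i/K$ for $0\le i<l$, where $K=2^l-1\ge7\sqrt n$.

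Under $Q_\xi$, let $X$ be uniform on the $z_j$, with $Q_\xi(Y=1\mid z_j)=(1+\xi_j\beta)/2$ and $\beta=\frac12\min\{1,\sqrt{k/n}\}$. The value $a_0$ does not depend on $\xi$. Set $\delta=a_0+s<a^*$.

Read $2\hat h(z_j)-1$ as an estimate of $\xi_j$, so that $\mathrm{exc}(\hat h)=\beta F$. By (F1) with $w=1/(2k)$ and (F2), some $\xi$ gives $\mathrm{exc}(\hat h)\ge\beta/8$ with probability at least $1/7$. On this event, if $\mathrm{Acc}(\hat h)\ge\delta-s$, Lemma 3 yields
$$\Delta(\hat h)\ge\frac{\beta}{64s}-\frac1{2K}\ge\frac{\beta}{128s}.$$
The last step uses $64s/\beta\le6.4\sqrt n\le K$.

**The term $1/\sqrt p$.** Now let $k=\lfloor d/2\rfloor-1\ge d/5$ and $\beta=\frac12\min\{1,\sqrt{k/(np)}\}$. Take shattered points $x_0,x_1,z_1^\pm,\dots,z_k^\pm$, and let $\mathbb P(A=1)=p$.

- Given $A=0$, the points $x_0$ and $x_1$ have mass $1/4$ each, and each $z_j^\pm$ has mass $1/(4k)$.
- Given $A=1$, the point $x_1$ has mass $1/2$, and $z_j^\pm$ has mass $(1\pm\xi_j\beta)/(4k)$.

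The label is $0$ at $x_0$, is $1$ at $x_1$, and is a fair coin elsewhere. Then $a^*=3/4$, and we set $\delta=3/4-s$.

An error at $x_0$ or $x_1$ costs at least $1/8>2s$ in accuracy. So $\mathrm{Acc}(\hat h)\ge\delta-s$ forces $\hat h(x_0)=0$, $\hat h(x_1)=1$ and $\mathrm{Acc}(\hat h)=3/4$. For such classifiers,
$$D_1(\hat h)=\frac14+\frac\beta{4k}\sum_j\xi_j\big(\hat h(z_j^+)-\hat h(z_j^-)\big),$$
and therefore $\tau(3/4)=(1-\beta)/4$.

Estimate $\xi_j$ by $1-2\hat h(z_j^+)$. Each wrong sign adds at least $\beta/(4k)$ to $\Delta(\hat h)$. By (F1) with $w=p/(2k)$ and (F2), for some $\xi$, with probability at least $1/7$, either the accuracy requirement fails or $\Delta(\hat h)\ge\beta/32$.

Choosing the construction with the larger bound proves the theorem. ∎

### A.6 Proof of Theorem 4(a)

Let $\mathcal X$ consist of a point $x_0$ and two copies of $[0,1]$. Members of $\mathcal H$ vanish at $x_0$ and apply a separate threshold $\mathbb 1\{x\le t\}$, $t\in[0,1]$, on each copy. This class has VC dimension $2$. Let $\nu$ be uniform on the first copy.

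Set $p_1=1/2$. Given $p_k$, choose an integer $n_k\ge1/p_k$ with $r_{n_k}\le\sqrt{p_k}$, and put
$$\beta_k=\frac1{2\sqrt{n_kp_k}},\qquad p_{k+1}=\frac1{8n_k}.$$
Then $\sum_kp_k<1$ and $\sum_{j>k}p_j\le1/(4n_k)$.

For $b\in\{0,1\}^{\mathbb N}$, let $z_k=\sum_{j<k}b_j2^{-j}+2^{-k}$ in the second copy. The law $Q_b$ puts mass $p_k$ on $z_k$, where $Y=b_k$ with probability $(1+\beta_k)/2$. It puts the remaining mass on the point $0$ of that copy, with label $1$.

Unless $b$ is eventually $1$, the threshold $\sum_jb_j2^{-j}$ is Bayes optimal for $Q_b$. The last case of Lemma 3 then applies, with $a_0$ independent of $b$.

Suppose $b$ and $b'$ differ only in bit $k$, so that they share the point $z_k$. Replace each observation at some $z_j$, $j>k$, by a dummy symbol. Under either law, this changes a sample of size $n_k$ with probability at most $1/8$. By (F1) with $w=p_k/2$, the modified samples are within $1/2$ in total variation. The original samples are therefore within $3/4$.

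Let $f_k(b,\delta)$ be the probability that $\hat h(z_k)\ne b_k$ at sample size $n_k$. We have shown that $f_k(b,\delta)+f_k(b',\delta)\ge1/4$.

Draw $b$ as independent fair bits and $\delta$ uniformly from $(a_0+s,a_0+2s)$, an interval on which $\tau>0$. The reverse Fatou lemma gives $\mathbb E\limsup_kf_k\ge1/8$. So there is a $b$, not eventually $1$, for which $\limsup_kf_k(b,\delta)>1/10$ on a set of $\delta$ of positive measure.

If $\hat h(z_k)\ne b_k$ and $\mathrm{Acc}(\hat h)\ge\delta-s$, Lemma 3 gives
$$\Delta(\hat h)\ge\frac{p_k\beta_k}{8s}=\frac{\sqrt{p_k}}{16s\sqrt{n_k}}\ge\frac{r_{n_k}}{\sqrt{n_k}}.\qquad∎$$

### A.7 Proof of Theorem 4(b)

**The distribution.** Let $X=(T,U,A)$ have independent coordinates, uniform on $\{1,2,3\}$, $[0,1]$ and $\{0,1\}$. Let $Y=1$ if $T=1$, and let $Y$ be an independent fair coin otherwise.

Put $q_k=2^{-k^2}$ and $M_k=k/q_k$. Take disjoint intervals $I_k\subset[0,1]$ of length $3q_k^2$, and let $I_\infty=\emptyset$. Define
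$$h_{u,v,k}=\begin{cases}\mathbb 1\{U\le u\},&T=1,\\ A\,\mathbb 1\{U\le v\},&T=2,\\ \mathbb 1\{U\in I_k\},&T=3.\end{cases}$$
This family shatters at most one point in each block, so its VC dimension is at most $3$. Its members have $\mathrm{Acc}=(1+u)/3$ and $\Phi=v/3$.

**The class.** Choose open sets $(0,1)\supset O_1\supset O_2\supset\dots$ that contain $\{3\delta-1:\delta\in E\}$ and have measure $|O_k|\le2^{-k-1}/M_k$. The function
$$f(u)=\tfrac12+\sum_kM_k\,|O_k\cap[0,u]|$$
is continuous and nondecreasing, with values in $[1/2,1]$. It has slope at least $M_k$ on intervals inside $O_k$.

Let $\sigma_k(u)=c_k\,\mathrm{dist}(u,\mathbb R\setminus O_k)$ and $\sigma_\infty=0$. The constants $c_k$ are positive and decreasing, satisfy $c_k\le\min\{1/(40M_k),\,q_k^2/k\}$, and are made smaller below if needed. Let $\mathcal H$ consist of
$$\bar h_{u,k}=h_{u-\sigma_k(u),\,f(u),\,k},\qquad u\in[0,1],\ k\in\mathbb N\cup\{\infty\}.$$
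Then $a^*=2/3$ and $\tau((1+u)/3)=f(u)/3$. For $j\le k$ we have $\sigma_j\ge\sigma_k$, so
$$\Delta(\bar h_{u,j})=\tfrac13\big[f(u)-f(u-\sigma_j(u))\big]\ge\tfrac13M_k\sigma_k(u). \tag{10}$$

**A bad sample size for each $k$.** Fix $\delta\in E$ and put
$$u_0=3\delta-1,\qquad \sigma=\sigma_k(u_0),\qquad n=\lceil q_k^2/\sigma^2\rceil.$$
Then $M_k\sigma\ge k/\sqrt n$ and $nq_k^2\ge k^2$, and $\sigma\sqrt n/q_k\to1$ as $k\to\infty$. The window $\mathcal W=\{u:|u-u_0|\le20M_k\sigma\}$ lies in $O_k$, and $\sigma/2\le\sigma_k\le3\sigma/2$ on it.

Define
$$W(u,v)=e_0(h_{u,v,\infty}),\qquad W_0=W(u_0,f(u_0)),\qquad S_j=P_n\big[(2Y-1)\mathbb 1\{T=3,U\in I_j\}\big].$$
The variable $S_j$ has mean zero and variance $q_j^2/n$, and $S_\infty=0$. We have
$$\widehat{\mathrm{Acc}}(\bar h_{u,j})-\delta=\tfrac13\big(u-\sigma_j(u)-u_0\big)+W\big(u-\sigma_j(u),f(u)\big)+S_j. \tag{11}$$

Consider four events:

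1. $\varepsilon\le M_k\sigma/3$.
2. $|S_j|\le\sigma$ for all $j>k$.
3. $|W(u-\sigma_j(u),f(u))-W_0|\le\sigma$ for all $u\in\mathcal W$ and $j\ge k$.
4. $S_k\ge5\sigma$.

As $k\to\infty$, event 1 has probability tending to one by Lemma 1. Event 2 fails with probability at most $\sum_{j>k}q_j^2/q_k^2\to0$, by Chebyshev's inequality.

For event 3, note that $f$ and the process $W$ do not depend on the constants $c_j$. Fix $k$ and let $c_k\to0$. Uniformly in $u_0\in O_k$, we get $n\to\infty$, the arguments of $W$ approach $(u_0,f(u_0))$, and $\sigma\sqrt n\ge q_k$. By asymptotic equicontinuity of $\sqrt n\,W$, we can fix $c_k$ so small that event 3 has probability at least $1-1/k$ for every $u_0\in O_k$.

By the Berry–Esseen theorem, the probability of event 4 tends to $\mathbb P(N(0,1)\ge5)>0$. So for large $k$, all four events hold with probability at least some constant $c_*>0$.

**On these events the selected model has a large gap.** Put $u_1=u_0-3W_0-9\sigma$. Since $3|W_0|\le M_k\sigma$, we have $[u_1,u_1+3\sigma]\subset\mathcal W$. By (11),
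$$\widehat{\mathrm{Acc}}(\bar h_{u_1,k})-\delta\ge-3\sigma-\tfrac12\sigma-\sigma+5\sigma>0,$$
so $\bar h_{u_1,k}$ is feasible.

Write $h_\delta=\bar h_{u,j}$. Optimality and event 1 give
$$f(u)\le f(u_1)+2M_k\sigma<f(u_1+3\sigma),$$
so $u<u_1+3\sigma$. Feasibility and event 1 give $u\ge u_0-M_k\sigma$. Thus $u\in\mathcal W$.

If $j>k$, then (11) would give $\widehat{\mathrm{Acc}}(h_\delta)-\delta<-2\sigma+\sigma+\sigma=0$, contradicting feasibility. Hence $j\le k$, and (10) yields
$$\Delta(h_\delta)\ge \frac{M_k\sigma}{6}\ge \frac{k}{6\sqrt n}.$$

Along these sample sizes, which tend to infinity, $\sqrt n\,\mathbb E\Delta(h_\delta)\ge c_*k/6\to\infty$. ∎
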